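\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\iu}{\mathbf i}
\newcommand{\kk}{\mathrm k}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cyc}{cyc}

\title{Spectral Kernel Approximation in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features are useful for learning because they approximate the normalized kernel matrix $K$ spectrally: $\tO(1/\lambda)$ independent features preserve every quadratic form of $K+\lambda I$ up to a small relative error. Computing them costs $\tO(d/\lambda)$ per point of $\R^d$. Structured maps such as Fastfood (Le, Sarl\'os and Smola, ICML 2013) run in near-linear time, but their features are dependent, and their entrywise guarantees give a spectral bound only with about $1/\lambda^2$ features.
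We prove that Fastfood gives a spectral approximation with $\tO(1/\lambda)$ features, in time $\tO(d+1/\lambda)$ per point. This holds for every radial kernel and every dataset, whatever its diameter. Consequently, ridge regression on $\tO(\sqrt n)$ Fastfood features attains the $O(1/\sqrt n)$ rate of exact kernel ridge regression. The proof carries the Brascamp-Lieb approach of Mahabadi, Silwal and Wagner from single kernel values to products of matrices.
\end{abstract}

\section{Introduction}
A kernel method sees a dataset $X$ of $n$ points in $\R^d$ through the matrix $K=\frac1n(\kk(x,x'))_{x,x'\in X}$. Random Fourier features (RFF) \cite{RR07} replace it by a low-rank matrix $\widehat K=\frac1n(F(x)^TF(x'))_{x,x'\in X}$, where the feature map $F$ is built from $m$ random frequencies. Learning algorithms usually invert the regularized matrix $K+\lambda I$. The guarantee they need is therefore a \emph{spectral approximation}:
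\begin{equation}\label{eq:spectral}
 (1-\varepsilon)(K+\lambda I)\preceq\widehat K+\lambda I\preceq(1+\varepsilon)(K+\lambda I).
\end{equation}
With independent frequencies, matrix concentration gives \eqref{eq:spectral} for $m=\tO(1/(\lambda\varepsilon^2))$. Bounds of this kind underlie the statistical theory of random features \cite{Bac17,AKM17,RR17}. Each independent frequency, however, costs $d$ operations per point.

Fastfood \cite{LSS13} produces $d$ frequencies at once from two Hadamard transforms, in time $O(d\log d)$. Mahabadi, Silwal and Wagner \cite{MSW26} recently proved that it estimates each kernel value to within $\tO(1/\sqrt m)$, as independent features do. This does not settle its spectral behavior. Errors of size $1/\sqrt m$ in the kernel values can add up to $\norm{\widehat K-K}\approx1/\sqrt m$, so an entrywise bound gives \eqref{eq:spectral} only for $m\gtrsim1/\lambda^2$. One can instead apply matrix concentration to independent Fastfood blocks. That counts a whole block as one sample and loses the entire speedup. To our knowledge, it has remained open whether Fastfood, or any other near-linear time feature map, has the spectral guarantee of RFF on arbitrary data.

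\paragraph{Our results.}
We show that Fastfood has it. For constant $\varepsilon$, the guarantee \eqref{eq:spectral} holds with $\tO(1/\lambda)$ features and time $\tO(d+1/\lambda)$ per point. We assume nothing about the data. Table~\ref{tbl:main} compares this with earlier bounds.

\paragraph{Kernel ridge regression (KRR).}
Rudi and Rosasco \cite{RR17} showed that $O(\sqrt n\log n)$ independent features suffice for the $O(1/\sqrt n)$ learning rate. A prediction then takes time $\tO(d\sqrt n)$. We obtain the same rate, in expectation, with prediction time $\tO(d+\sqrt n)$.

\paragraph{Conventions.}
A \emph{radial kernel} is a continuous positive definite kernel on $\R^d$ that depends only on $\norm{x-x'}_2$ and has $\kk(x,x)=1$. Thus $\tr K=1$, and our $\lambda$ is the $\lambda/n$ of \cite{AKM17}. The dimension $d$ is a power of $2$. For kernels that are positive definite in all dimensions, such as the Gaussian and Mat\'ern kernels, padding with zeros arranges this. The notation $\tO$ hides powers of $\log(nd/(\varepsilon\lambda\delta))$, and $\norm{\cdot}$ is the operator norm.

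\subsection{Formal statement of results}

\begin{table}[t]
\caption{Data-oblivious feature maps that satisfy \eqref{eq:spectral} for the Gaussian kernel with constant $\varepsilon$. Here $\Delta\geq1$ bounds the radius of the data, and $s_\lambda=\tr K(K+\lambda I)^{-1}\leq1/\lambda$.}
\label{tbl:main}
\begin{center}
\begin{tabular}{llll}
\toprule
\textsc{Reference}&\textsc{Method}&\textsc{Out dim.}&\textsc{Time per point}\\
\midrule
\cite{AKM17}&Random Fourier features&$\tO(1/\lambda)$&$\tO(d/\lambda)$\\
\cite{AKK20}&Polynomial sketching&$\tO(\Delta^{O(1)}s_\lambda)$&$\tO(\Delta^{O(1)}(d+s_\lambda))$\\
from \cite{MSW26}&Fastfood, entrywise bound&$\tO(1/\lambda^2)$&$\tO(d+1/\lambda^2)$\\
\midrule
Theorem~\ref{thm:main}&Fastfood, spectral bound&$\tO(1/\lambda)$&$\tO(d+1/\lambda)$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The Fastfood map $F:\R^d\to\R^{2m}$ is defined in Section~\ref{sec:background}. It uses the first $b$ rows of each of $T$ independent blocks, where $b\leq d$ is a power of $2$. It has $m=Tb$ frequencies and is computed in time $O(Td\log d)$.

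\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\kk$ be a radial kernel, let $X$ be any $n$ points in $\R^d$, and let $\lambda\in(0,1]$ and $\varepsilon,\delta\in(0,\frac12]$. If
\[
 T\geq\frac1{\varepsilon^2}\Bigl(1+\frac1{\lambda b}\Bigr)\log^C\Bigl(\frac{8ndT}\delta\Bigr),
\]
then Fastfood satisfies \eqref{eq:spectral} with probability at least $1-\delta$.
\end{theorem}

Take $b$ to be the largest power of $2$ that is at most $\min\{d,1/\lambda\}$. This gives $m=\tO(1/(\lambda\varepsilon^2))$ and time $\tO((d+1/\lambda)/\varepsilon^2)$ per point. Our exponent $C$ is large, and we have not tried to optimize it. The proof uses the random permutation in the original definition of Fastfood, so it does not cover the simplified map of \cite{MSW26}, which omits it.

The second theorem concerns learning. Let $(x_i,y_i)_{i=1}^n$ be iid copies of $(x,y)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $\kk$. Write $\Sigma=\E[\kk(x,\cdot)\otimes\kk(x,\cdot)]$ and $\mathcal N(\lambda)=\tr\Sigma(\Sigma+\lambda I)^{-1}$. Ridge regression on the features returns $\widehat f=\widehat\beta^TF$, where $\widehat\beta$ minimizes $\frac1n\sum_i(y_i-\beta^TF(x_i))^2+\lambda\norm\beta_2^2$.

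\begin{theorem}\label{thm:krr}
Let $\kk$ be a radial kernel and $\lambda\in[1/n,1]$. Suppose that $f_*(x)=\E[y\mid x]$ belongs to $\mathcal H$ and that $\mathrm{Var}(y\mid x)\leq\sigma_0^2$. There are $b$ and $T$, depending only on $n,d,\lambda$, for which $m=\tO(1/\lambda)$, the predictor $\widehat f$ is evaluated in time $\tO(d+1/\lambda)$, and
\[
 \E\bigl[(\widehat f(x)-f_*(x))^2\bigr]\leq10\lambda\norm{f_*}_{\mathcal H}^2+\frac{2\sigma_0^2\,\mathcal N(\lambda)}n .
\]
The expectation is over the features, the sample and a fresh point $x$.
\end{theorem}

Since $\mathcal N(\lambda)\leq1/\lambda$, the choice $\lambda=1/\sqrt n$ gives the rate $O(1/\sqrt n)$. If $\mathcal N(\lambda)=O(\lambda^{-\alpha})$, the choice $\lambda=n^{-1/(1+\alpha)}$ gives $O(n^{-1/(1+\alpha)})$, the rate of exact KRR \cite{CDV07}.

Finally, a standard rank argument shows that the dependence on $\lambda$ in Theorem~\ref{thm:main} is necessary.

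\begin{proposition}\label{prop:lb}
For the Gaussian kernel and all $d\geq1$, $\lambda\in(0,1]$ and $\varepsilon\in(0,\frac12)$, there is a dataset on which every $\widehat K$ that satisfies \eqref{eq:spectral} has rank at least $\lfloor1/\lambda\rfloor$.
\end{proposition}

For constant $\varepsilon$, our running time is therefore within logarithmic factors of the worst-case time needed to read a point and write its features.

\subsection{Techniques}
Fastfood blocks are independent and unbiased. By the matrix Bernstein inequality, it is enough to prove a crude upper bound for one block: its kernel matrix is at most $K+I/b$, up to a polylogarithmic factor. The difficulty is that the $b$ directions in a block are sign changes of a single vector.

We start from the idea of \cite{MSW26}. Where the classical proof factors an expectation by independence, they apply a Brascamp-Lieb inequality, after the inner Hadamard transform has flattened the input. Such inequalities do not involve the smoothness of the functions, so the scale of the data never enters. They apply this to a scalar moment generating function. We need it for a $p$th trace moment, with $p$ logarithmic, and proceed in three steps.

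First, we fix the magnitudes of the Gaussian diagonal and bound the kernel that independent signs would produce. The spherical Brascamp-Lieb inequality handles distant pairs of points.

Second, the actual signs satisfy linear relations over $\F_2$. We prove a Brascamp-Lieb inequality for ordered products of positive semidefinite matrices (Lemma~\ref{lmm:mbl}). It says that each independent relation costs a factor of at most $b$. Each relation also occurs with probability about $1/b$, so the two effects cancel.

Third, there are $2^{\Theta(p^2)}$ possible systems of relations, and we can afford only $p^{O(p)}$. Flattening shows that only Fourier coefficients of degree $O(p)$ matter, and these fall into $p^{O(p)}$ types. The sum over one type is a coefficient of a polynomial whose values are bounded by the matrix Brascamp-Lieb inequality. Markov's polynomial inequality then bounds the coefficient. This use of Markov's inequality is borrowed from the polynomial method; see \cite{CGTV24} for its use on random matrices.

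\subsection{Related work}
Spectral and risk bounds for independent features appear in \cite{Bac17,AKM17,RR17}. Recent refinements such as \cite{Wan26} also assume independence. For Hadamard-based features, \cite{LSS13,MSW26} bound the error for a fixed pair of points, and \cite{CN22} bounds it for all pairs in a bounded domain. All three are entrywise bounds. Orthogonal random features \cite{YSC16} have been studied spectrally \cite{CRS18}, but they use dense matrices.

Polynomial sketching \cite{AKK20} and adaptive sampling \cite{WZ20} give spectral approximations of the Gaussian kernel with dimension governed by $s_\lambda$. They are preferable when $s_\lambda\ll1/\lambda$ and the radius is small, but their cost grows polynomially with the radius. Nystr\"om sampling \cite{MM17} depends on the data and spends time $d$ per landmark. Our running times are for one point at a time. For large batches, fast matrix multiplication also accelerates the dense methods.

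\section{Fastfood features: technical background}\label{sec:background}
By Schoenberg's theorem \cite{Sch38}, a radial kernel determines a distribution of radii $R\geq0$ such that
\begin{equation}\label{eq:schoenberg}
 \kk(x,x')=\E_R\,\Omega(R(x-x')),\qquad\Omega(z)=\E_\theta\cos(\theta^Tz),
\end{equation}
where $\theta$ is uniform on the unit sphere. For the Gaussian kernel, $R$ is the length of an $N(0,I_d)$ vector.

Index coordinates by $\F_2^{\log_2d}$ and let $\chi_i(j)=(-1)^{\langle i,j\rangle}$. The normalized Hadamard matrix is $H_{ij}=\chi_i(j)/\sqrt d$. The indices of its first $b$ rows form a subspace $\mathcal I$. A Fastfood block \cite{LSS13} is the matrix
\[
 V=\frac{\sqrt d}{\norm g_2}\,SHG\Pi HB .
\]
Here $B$ is diagonal with uniform signs, $\Pi$ moves coordinate $j$ to position $\pi(j)$ for a uniform permutation $\pi$, $G=\mathrm{diag}(g)$ with $g\sim N(0,I_d)$, and $S$ is diagonal with iid copies $R_i$ of $R$. The four matrices are independent. The frequencies $\omega_1,\ldots,\omega_m$ are the rows indexed by $\mathcal I$ in $T$ independent blocks, and
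\[
 F(x)=\frac1{\sqrt m}\bigoplus_{l=1}^m\bigl(\sin(\omega_l^Tx),\cos(\omega_l^Tx)\bigr).
\]
Thus $\widehat K$ is the average of the matrices $\frac1n(\cos\omega_l^T(x-x'))_{x,x'}$. Each of them is positive semidefinite (PSD) with trace $1$.

We will use the following description of one block. The vector $(g_{\pi(j)}/\norm g_2)_j$ is uniform on the sphere and independent of $\pi$. Write its entries as $\xi_ja_j$, with signs $\xi_j$ and magnitudes $a_j\geq0$. Then $\xi$ is uniform on $\{\pm1\}^d$, and $\xi,a,\pi,B$ are independent. For $\sigma\in\{\pm1\}^d$ define $\theta(\sigma)$ by
\[
 \theta(\sigma)^Tz=\sum_j\sigma_ja_j(HBz)_j .
\]
Row $i$ of $V$ is $R_i\,\theta(\sigma^{(i)})$, where $\sigma^{(i)}_j=\xi_j\chi_i(\pi(j))$. Averaging the kernel matrix of the block over the radii gives
\[
 \widetilde K=\frac1b\sum_{i\in\mathcal I}C(\theta(\sigma^{(i)})),\qquad
 C(\theta)=\frac1n\bigl(\E_R\cos(R\,\theta^T(x-x'))\bigr)_{x,x'} .
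\]
Each $\theta(\sigma^{(i)})$ is uniform on the sphere, so $\E\widetilde K=K$ by \eqref{eq:schoenberg}.

\section{Spectral approximation for radial kernels (Theorem~\ref{thm:main})}
The main work is the following bound, which is proved in Section~\ref{sec:block}.

\begin{lemma}[one block]\label{lmm:block}
There are absolute constants $p_0,C_0$ such that for every integer $p\geq\max\{p_0,\log(nd)\}$,
\[
 \Pr\bigl[\widetilde K\preceq p^{C_0}(K+I/b)\bigr]\geq1-2e^{-p}.
\]
\end{lemma}

\subsection{Preliminaries}
We collect the tools for this section and the next. The first three are known.

\begin{lemma}[matrix Bernstein; a special case of {\cite[Theorem 1.4]{Tro12}}]\label{lmm:bernstein}
Let $Y_l$ be independent PSD $n\times n$ matrices with $\norm{Y_l}\leq h$ and $\norm{\sum_l\E Y_l}\leq2$. For $0<t\leq1$,
$\Pr[\norm{\sum_l(Y_l-\E Y_l)}\geq t]\leq2n\exp(-t^2/(5h))$.
\end{lemma}

\begin{lemma}[standard facts]\label{lmm:facts}
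Let $z\in\R^d$, $t>0$ and $d\geq8$.
\begin{enumerate}
\item[(a)] (Flattening \cite{AC09}.) $\Pr[\norm{HBz}_\infty^2>t\norm z_2^2/d]\leq2de^{-t/2}$.
\item[(b)] $\Pr[\norm a_\infty^2>t/d]\leq2de^{-t/2}$.
\item[(c)] For $\theta$ uniform on the sphere, $\sqrt d\,\theta_1$ is within total variation distance $O(1/d)$ of $N(0,1)$ \cite{DF87}. Hence $|\Omega(z)-e^{-\norm z_2^2/(2d)}|=O(1/d)$, uniformly in $z$.
\end{enumerate}
\end{lemma}

\begin{lemma}[spherical Brascamp-Lieb \cite{CLL04}]\label{lmm:sbl}
For $\theta$ uniform on the sphere and measurable $f_j\geq0$, we have
$\E\prod_{j}f_j(\theta_j)\leq\prod_{j}(\E f_j(\theta_j)^2)^{1/2}$.
\end{lemma}

The next inequality takes the place of independence in our moment computation.

\begin{lemma}[matrix Brascamp-Lieb; proved in Appendix~\ref{app:bl}]\label{lmm:mbl}
Let $\ell_1,\ldots,\ell_p$ span a $k$-dimensional space $\Lambda$ over $\F_2$, and let $L:\Lambda\to\F_2^d$ be a uniformly random linear map. Let $f_1,\ldots,f_p$ map $\F_2^d$ to PSD matrices of norm at most $b$, and suppose that the average of each $f_t$ has norm at most $M$. Then
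\[
 \bigl\lVert\E\bigl[f_1(L\ell_1)f_2(L\ell_2)\cdots f_p(L\ell_p)\bigr]\bigr\rVert\leq M^kb^{p-k}.
\]
\end{lemma}

We also need two elementary estimates. The first is the sieve for distinct coordinates; see \cite{LW10}.

\begin{lemma}\label{lmm:sieve}
Let $\kappa_1,\ldots,\kappa_u$ be characters of an abelian group of order $N\geq u$, and let $(c_1,\ldots,c_u)$ be a uniform tuple of distinct elements. Then
\[
 \Bigl|\E\prod_j\kappa_j(c_j)\Bigr|\leq(e/N)^u\sum_\tau N^{\cyc(\tau)} .
\]
The sum is over the permutations $\tau$ of $[u]$ such that the product of the $\kappa_j$ along every cycle is trivial, and $\cyc(\tau)$ is the number of cycles.
\end{lemma}
\begin{proof}
The indicator that $c_1,\ldots,c_u$ are distinct equals $\sum_\tau\mathrm{sgn}(\tau)\mathbf1\{c_{\tau(j)}=c_j\ \forall j\}$, summed over all permutations. Multiply by $\prod_j\kappa_j(c_j)$ and sum over all tuples. A cycle contributes $N$ if its product is trivial, and $0$ otherwise. Divide by the number of distinct tuples, which is $u!\binom Nu\geq(N/e)^u$.
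\end{proof}

\begin{lemma}\label{lmm:coeff}
Let $Q$ be a polynomial in $k\geq1$ variables, $D\geq1$ an integer, and $A\geq1$. Suppose $|Q(\zeta)|\leq2^D$ for complex $\zeta$ with $\norm\zeta_1\leq1$, and $|Q(\zeta)|\leq A$ for real $\zeta$ with $\norm\zeta_1\leq1$. Then every coefficient of $Q$ of total degree $u\leq D$ has modulus at most $2A(2kD^2)^u$.
\end{lemma}
\begin{proof}
The polynomial $P(\zeta)=Q(\zeta/(2k))$ is bounded by $2^D$ when $\norm\zeta_\infty\leq2$. By Cauchy's estimate, its homogeneous part of degree $l$ is at most $2^{D-l}$ on $[-1,1]^k$. So the truncation of $P$ to degree $D$ is at most $A+1\leq2A$ on that cube. By Markov's inequality for polynomials, each partial derivative increases the maximum on the cube by a factor of at most $D^2$. Differentiate $u$ times, evaluate at $0$, and undo the scaling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $p=\lceil\max\{p_0,\log(8ndT/\delta)\}\rceil$ and $W_\lambda=(K+\lambda I)^{-1/2}$. Our goal is $\norm{W_\lambda(\widehat K-K)W_\lambda}\leq\varepsilon$. Put
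\[
 h=\frac{p^{C_0}}T\Bigl(1+\frac1{\lambda b}\Bigr).
\]
If $C$ is large enough, the assumption on $T$ gives $2n\exp(-\varepsilon^2/(80h))\leq\delta/4$ and $1/\lambda\leq\varepsilon Td$.

Let $\widetilde K_l$ be the matrix $\widetilde K$ of block $l$, and let $Y_l=W_\lambda\widetilde K_lW_\lambda/T$. These matrices are independent and PSD, with $\sum_l\E Y_l=W_\lambda KW_\lambda\preceq I$. Since $K+I/b\preceq(1+\frac1{\lambda b})(K+\lambda I)$, Lemma~\ref{lmm:block} gives $\Pr[\norm{Y_l}>h]\leq\delta/(4dT)$.

Replace $Y_l$ by $0$ whenever $\norm{Y_l}>h$. This changes the sum with probability at most $\delta/4$. Since $\norm{Y_l}\leq1/(\lambda T)$ always, it changes the mean of the sum by at most $\delta/(4dT\lambda)\leq\varepsilon/4$. Lemma~\ref{lmm:bernstein} with $t=\varepsilon/4$ then shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:directions}
 \Bigl\lVert\sum_lY_l-W_\lambda KW_\lambda\Bigr\rVert\leq\varepsilon/2 .
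\end{equation}

Now fix everything except the radii, and assume \eqref{eq:directions}. The matrix $W_\lambda\widehat KW_\lambda$ is a sum of $m$ independent PSD matrices of norm at most $1/(\lambda m)\leq h$. Its mean is $\sum_lY_l$, which has norm at most $2$. By Lemma~\ref{lmm:bernstein}, it is within $\varepsilon/4$ of its mean with probability at least $1-\delta/4$. Together with \eqref{eq:directions}, this proves the theorem. \qed

\section{Bounding a single block (Lemma~\ref{lmm:block})}\label{sec:block}
Since $\widetilde K\preceq I$ and $b\leq d$, the lemma is trivial for $d<p^{80}$. We assume $d\geq p^{80}$ from now on, and take $p_0$ sufficiently large.

\subsection{Preliminaries}
A quantity is \emph{negligible} if it is at most $e^{-cp^3}$ for an absolute constant $c>0$. Since $n,d\leq e^p$, it stays negligible after multiplication by $(npd)^{O(p)}$. Call $y\in\R^d$ \emph{flat} if $\norm y_\infty^2\leq p^3\norm y_2^2/d$. Call it \emph{long} if $\norm y_2^2>p^8d$, and \emph{short} otherwise. Let $\mathcal A$ be the event $\norm a_\infty^2\leq p^3/d$.

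By Lemma~\ref{lmm:facts}, for each fixed $z$, the vector $y=HBz$ is flat and $\mathcal A$ holds, except with negligible probability. Also $\norm y_2=\norm z_2$. On $\mathcal A$,
\begin{equation}\label{eq:short}
 y\text{ flat and short}\quad\Longrightarrow\quad\max_j|a_jy_j|\leq p^7/\sqrt d .
\end{equation}
For long vectors the phases $a_jy_j$ can be arbitrarily large. We control them with the spherical Brascamp-Lieb inequality, and will combine the result with $|\cos t|\leq e^{-\frac12\sin^2t}$.

\begin{lemma}\label{lmm:long}
Let $q\leq p$, and fix $y_1,\ldots,y_q\in\R^d$, at least one of which is flat and long. Fix distinct $i_1,\ldots,i_q\in\mathcal I$ and let $v_j=\sum_s\chi_{i_s}(\pi(j))y_{sj}$. Then $\E_{\pi,a}\exp(-\frac12\sum_j\sin^2(a_jv_j))$ is negligible. In particular, $\E_a\exp(-\frac12\sum_j\sin^2(a_jy_j))$ is negligible for every flat and long $y$.
\end{lemma}
\begin{proof}
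For $\theta$ uniform on the sphere, the density of $\sqrt d\,\theta_1$ on $[-1,1]$ is at least a positive absolute constant. Hence $\E\sin^2(t\theta_1)\geq c\min\{t^2/d,1\}$ for all $t$. Lemma~\ref{lmm:sbl} and the bound $e^{-x}\leq1-x/2$ on $[0,1]$ give, for fixed $v$,
\begin{equation}\label{eq:spread}
 \E_a\exp\Bigl(-\frac12\sum_j\sin^2(a_jv_j)\Bigr)
 \leq\prod_j\bigl(\E e^{-\sin^2(v_j\theta_1)}\bigr)^{1/2}
 \leq\exp\Bigl(-\frac c4\sum_j\min\{v_j^2/d,1\}\Bigr).
\end{equation}

Say $y_1$ is flat and long. The coordinates with $y_{1j}^2\geq\norm{y_1}_2^2/(2d)$ carry at least half of its squared norm, so there are at least $d/(2p^3)$ of them. Choose $N=\lfloor d/(2p^3)\rfloor$ of them.

For a chosen $j$, consider the function $l\mapsto(\sum_s\chi_{i_s}(l)y_{sj})^2$. By orthogonality its mean is $\sum_sy_{sj}^2\geq p^8/2$. By Cauchy-Schwarz its maximum is at most $p$ times its mean. So it is at least $p^8/4$ for at least $d/(2p)$ values of $l$.

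Reveal $\pi(j)$ for the chosen $j$ one at a time. Since $N\leq d/(4p)$, each step has conditional probability at least $1/(4p)$ of giving $v_j^2\geq p^8/4$. By the Chernoff bound, at least $N/(8p)$ steps do so, except with the negligible probability $e^{-N/(32p)}$. In that case the last sum in \eqref{eq:spread} is at least $\frac N{8p}\cdot\frac{p^8}{4d}\geq p^3$. The final statement is the case $q=1$.
\end{proof}

\subsection{Independent signs}
Let $K^\circ=\E_\sigma C(\theta(\sigma))$ with $\sigma$ uniform on $\{\pm1\}^d$. This matrix depends only on $a$ and $B$. Its kernel values can differ from those of $K$ by about $1/\sqrt d$, which is too much for an entrywise argument. We cancel the leading error by adding another positive definite kernel.

\begin{lemma}\label{lmm:root}
Except with negligible probability, $K^\circ\preceq p^{30}(K+I/d)$.
\end{lemma}
\begin{proof}
For $z\in\R^d$ write $y=HBz$, $\rho^2=\norm z_2^2/d$ and $\eta=\sum_ja_j^2y_j^2-\rho^2$. Define
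\[
 k^\circ(z)=\prod_j\cos(a_jy_j),\qquad
 k^-(z)=\exp\Bigl(-\frac{\rho^2}2+\frac\eta{2p^3}\Bigr),\qquad
 \mathrm{err}=k^\circ+p^3k^--(p^3+1)\Omega .
\]
The entries of $K^\circ$ are $\frac1n\E_Rk^\circ(R(x-x'))$. Define $K^-$ from $k^-$ in the same way. The exponent in $k^-$ equals $-\frac12\sum_j(\frac1d-p^{-3}(a_j^2-\frac1d))y_j^2$, and on $\mathcal A$ the coefficients in this sum are nonnegative. So on $\mathcal A$ we have $K^-\succeq0$ and $|\mathrm{err}|\leq2(p^3+1)$.

We claim that for each fixed $z$, $|\mathrm{err}(z)|\leq p^{29}/d$ except with negligible probability. Assume $z\neq0$ and fix $B$ with $y$ flat. Write $a_j^2=g_j^2/\norm g_2^2$ for a standard Gaussian vector $g$. Since $\sum_j(y_j^2-\rho^2)=0$,
\[
 \eta=\norm g_2^{-2}\sum_j(g_j^2-1)(y_j^2-\rho^2),\qquad|y_j^2-\rho^2|\leq p^3\rho^2 .
\]
By the scalar Bernstein inequality, except with negligible probability, $\norm g_2^2\geq d/2$ and $|\eta|\leq p^5\rho^2/\sqrt d\leq\rho^2/2$. The terms linear in $\eta$ cancel in the next expression, so
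\[
 \bigl|e^{-(\rho^2+\eta)/2}+p^3k^-(z)-(p^3+1)e^{-\rho^2/2}\bigr|\leq\eta^2e^{-\rho^2/4}=O(p^{10}/d).
\]
By Lemma~\ref{lmm:facts}(c), replacing $e^{-\rho^2/2}$ by $\Omega(z)$ costs $O(p^3/d)$. It remains to compare $k^\circ(z)$ with $e^{-(\rho^2+\eta)/2}=\prod_je^{-a_j^2y_j^2/2}$.
\begin{itemize}
\item If $y$ is short, we use $|\cos t-e^{-t^2/2}|\leq t^4$ and \eqref{eq:short}. On $\mathcal A$, the difference is at most $\sum_j(a_jy_j)^4\leq p^{28}/d$.
\item If $y$ is long, then $e^{-(\rho^2+\eta)/2}\leq e^{-p^8/4}\leq1/d$. By Lemma~\ref{lmm:long} and Markov's inequality, $|k^\circ(z)|\leq1/d$ except with negligible probability.
\end{itemize}
This proves the claim.

It follows that $\E[\mathbf1_{\mathcal A}(|\mathrm{err}(z)|-p^{29}/d)_+]$ is negligible, uniformly in $z$. Put $z=R(x-x')$, average over $R$, and apply Markov's inequality and a union bound over the $n^2$ pairs. Except with negligible probability, $\mathcal A$ holds and $|\E_R\,\mathrm{err}(R(x-x'))|\leq2p^{29}/d$ for all $x,x'\in X$. The norm of an $n\times n$ matrix is at most $n$ times its largest absolute entry. Therefore
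\[
 K^\circ\preceq K^\circ+p^3K^-\preceq(p^3+1)K+2p^{29}I/d .\qedhere
\]
\end{proof}

\subsection{Correlations of the Fastfood signs}
Fix $q\leq\min\{p,b\}$, and let $(i_1,\ldots,i_q)$ be a uniform tuple of distinct elements of $\mathcal I$. We view $J\in\F_2^{q\times d}$ both as a matrix and as a set of $|J|$ positions. Define the deterministic weights
\[
 w(J)=\E_{i,\xi,\pi}\prod_{(s,j)\in J}\sigma^{(i_s)}_j .
\]
Averaging over $\xi$ shows that $w(J)=0$ unless every column of $J$ has even weight. We call such $J$ \emph{even}. Since $\pi$ is uniform, $w(J)$ does not change when the columns are permuted.

\begin{lemma}\label{lmm:weights}
Let $J$ be even, with rank $r$ over $\F_2$. Suppose it has $u$ nonzero columns, of which $u_2$ have weight $2$. Then:
\begin{enumerate}
\item[(a)] $|w(J)|\leq u!\,(e/\sqrt d)^{u_2}$.
\item[(b)] If $u\leq d/2$, then $|w(J)|\leq(6p)^pb^{-r}$.
\end{enumerate}
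\end{lemma}
\begin{proof}
Since $J$ is even, $w(J)=\E\prod_{(s,j)\in J}\chi_{i_s}(\pi(j))$.

(a) Fix $i_1,\ldots,i_q$. Column $j$ contributes the character indexed by $\sum_sJ_{sj}i_s$, evaluated at $\pi(j)$. Suppose $u'$ of these characters are nontrivial. The $i_s$ are distinct, so $u_2\leq u'\leq u$. Apply Lemma~\ref{lmm:sieve} to the nontrivial ones. A contributing permutation has no fixed point, so it has at most $u'/2$ cycles. The resulting bound is $u'!\,(e/\sqrt d)^{u'}\leq u!\,(e/\sqrt d)^{u_2}$.

(b) Now fix $\pi$. Row $s$ contributes the character $i\mapsto\chi_i(\sum_jJ_{sj}\pi(j))$ of $\mathcal I$, evaluated at $i_s$. Apply Lemma~\ref{lmm:sieve} and then average over $\pi$:
\[
 |w(J)|\leq(e/b)^q\sum_\tau b^{\cyc(\tau)}\,
 \Pr\Bigl[\sum_jJ^\tau_{lj}\pi(j)\in\mathcal I^\perp\text{ for every row }l\text{ of }J^\tau\Bigr].
\]
Here $\tau$ ranges over all permutations of $[q]$, and $J^\tau$ is obtained by summing the rows of $J$ along each cycle of $\tau$. Its rank $r'$ satisfies $r-q+\cyc(\tau)\leq r'\leq q$.

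Row-reduce $J^\tau$, and condition on $\pi(j)$ for its nonzero non-pivot columns. The event then confines each of the $r'$ pivot values to one coset of $\mathcal I^\perp$, which has $d/b$ elements. So its probability is at most $(\frac{d/b}{d-u})^{r'}\leq2^qb^{-r'}$. Altogether $|w(J)|\leq(2e)^qq!\,b^{-r}\leq(6p)^pb^{-r}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:block}}
Let $W=(K+I/b)^{-1/2}$ and $f(\sigma)=WC(\theta(\sigma))W$. Then $f(\sigma)$ is PSD with norm at most $b$. We must bound the norm of
\[
 Y=W\widetilde KW=\frac1b\sum_{i\in\mathcal I}f(\sigma^{(i)}).
\]
Let $M=p^{30}$, and let $\mathcal G$ be the event $\norm{\E_\sigma f(\sigma)}\leq M$. It depends only on $a$ and $B$. By Lemma~\ref{lmm:root} and $b\leq d$, it fails with probability at most $e^{-p}$. We will show that
\begin{equation}\label{eq:moment}
 \E[\mathbf1_{\mathcal G}\tr Y^p]\leq n\,p^{C_1p}
\end{equation}
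for an absolute constant $C_1$. Markov's inequality then gives $\Pr[\mathcal G\text{ and }\norm Y>e^2p^{C_1}]\leq ne^{-2p}\leq e^{-p}$, which proves the lemma.

\paragraph{Expanding the trace.}
Expand $Y^p$ as a sum over $p$-tuples of rows. Group the tuples by the partition of $[p]$ that records which rows are equal. There are at most $p^p$ partitions. Fix one with $q\leq b$ classes, and let $s(t)\in[q]$ be the class of position $t$. For $\sigma\in\{\pm1\}^{q\times d}$ with rows $\sigma_1,\ldots,\sigma_q$, define
\[
 \Phi(\sigma)=\tr\bigl[f(\sigma_{s(1)})\cdots f(\sigma_{s(p)})\bigr]
 =\sum_J\widehat\Phi(J)\prod_{(s,j)\in J}\sigma_{sj},
\]
where the right side is the Fourier expansion of $\Phi$. At most $b^q$ tuples have this partition. Their contribution to $\E_{\xi,\pi}\tr Y^p$ therefore has modulus at most $b^{q-p}|\Psi|$, where
\[
 \Psi=\E_{i,\xi,\pi}\Phi(\sigma^{(i_1)},\ldots,\sigma^{(i_q)})=\sum_Jw(J)\widehat\Phi(J).
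\]
So \eqref{eq:moment} will follow from
\begin{equation}\label{eq:goal}
 \E_{a,B}[\mathbf1_{\mathcal G}|\Psi|]\leq n\,p^{O(p)}b^{p-q}.
\end{equation}

We first write $\Phi$ as a combination of plane waves. For any $\theta_1,\ldots,\theta_p\in\R^d$, with $x_{p+1}=x_1$,
\[
 \tr\prod_{t=1}^pWC(\theta_t)W=\frac1{n^p}\sum_{x_1,x_1',\ldots,x_p,x_p'\in X}\ \prod_{t=1}^p(W^2)_{x_t'x_{t+1}}\,\E_R\cos\bigl(R\,\theta_t^T(x_t-x_t')\bigr).
\]
We have $W^2=b(I-KW^2)$. The matrix $KW^2$ is symmetric, with eigenvalues in $[0,1]$ and trace at most $b$, so its Frobenius norm is at most $\sqrt b$. Hence $\frac1n\sum_{x,x'}|(W^2)_{xx'}|\leq b(1+\sqrt b)\leq d^2$. Write each cosine as the average of two exponentials, and collect the terms in each class. This gives a signed measure $\nu$ on tuples $z=(z_1,\ldots,z_q)$ of vectors in $\R^d$, not depending on $a$ or $B$, such that
\begin{equation}\label{eq:waves}
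 \Phi(\sigma)=\int\exp\Bigl(\iu\sum_{s,j}\sigma_{sj}\varphi_{sj}\Bigr)d\nu(z),\qquad\int d|\nu|\leq d^{2p}.
\end{equation}
Here $y_s=HBz_s$ and $\varphi_{sj}=a_jy_{sj}$. Consequently $\widehat\Phi(J)=\int\psi_z(J)\,d\nu(z)$, where
\[
 \psi_z(J)=\prod_{(s,j)\in J}\iu\sin\varphi_{sj}\prod_{(s,j)\notin J}\cos\varphi_{sj}.
\]

\paragraph{High degrees.}
We claim that for every fixed $z$,
\begin{equation}\label{eq:tail}
 \E_{a,B}\Bigl|\sum_{|J|>16p}w(J)\psi_z(J)\Bigr|\leq3d^{-2p}.
\end{equation}
The sum over all $J$ is the expectation of the plane wave. With $v$ as in Lemma~\ref{lmm:long}, it equals
\begin{equation}\label{eq:full}
 \sum_Jw(J)\psi_z(J)=\E_{i,\pi}\prod_j\cos(a_jv_j).
\end{equation}
There are $(pd)^{O(p)}$ terms with $|J|\leq16p$, each of modulus at most $1$. So the sum in \eqref{eq:tail} is always at most $(pd)^{O(p)}$, and events of negligible probability contribute negligibly. In particular, we may fix $B$ such that all the $y_s$ are flat.

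Suppose some $y_s$ is long. By Lemma~\ref{lmm:long}, the modulus of \eqref{eq:full} has negligible expectation over $a$. For $|J|\leq16p$, keeping only the cosines in row $s$ gives $|\psi_z(J)|\leq e^{8p}\exp(-\frac12\sum_j\sin^2\varphi_{sj})$. This has negligible expectation by the same lemma. Subtracting the low-degree terms from \eqref{eq:full} proves \eqref{eq:tail} in this case.

Suppose instead that all the $y_s$ are short. We may assume $\mathcal A$. By \eqref{eq:short}, $|\psi_z(J)|\leq(p^7/\sqrt d)^{|J|}$. Let $\gamma=p^8d^{-3/8}$. There are at most $p^l$ possible columns of weight $l$. Summing over the choice of the $u$ nonzero columns and using Lemma~\ref{lmm:weights}(a),
\[
 \sum_J|w(J)\psi_z(J)|\,d^{|J|/8}
 \leq\sum_u\binom du u!\Bigl(\frac{e\gamma^2}{\sqrt d}+\sum_{l\geq4}\gamma^l\Bigr)^u
 \leq\sum_u\bigl(ep^{16}d^{-1/4}+2p^{32}d^{-1/2}\bigr)^u\leq2,
\]
where the last step uses $d\geq p^{80}$. So the terms with $|J|>16p$ sum to at most $2d^{-2p}$. This completes the proof of \eqref{eq:tail}.

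By \eqref{eq:waves} and \eqref{eq:tail}, the terms of $\Psi$ with $|J|>16p$ contribute at most $3$ to the left side of \eqref{eq:goal}.

\paragraph{Low degrees.}
Fix $a$ and $B$ such that $\mathcal G$ holds. The \emph{type} $\mu$ of an even matrix $J$ is the multiset of its nonzero columns. It determines $w(J)$ and the rank $r$ of $J$. A type can be encoded by listing the supports of its columns in turn and marking the last entry of each. So there are at most $(2p+1)^{16p}$ types with $|J|\leq16p$. We claim that each of them satisfies
\begin{equation}\label{eq:type}
 \Bigl|\sum_{J\text{ of type }\mu}\widehat\Phi(J)\Bigr|\leq n\,p^{O(p)}b^{p-q+r}.
\end{equation}

The type has $u\leq8p$ columns. Let $\mathcal C\subseteq\F_2^q$ be the set of distinct ones, and let $\mu_c$ be the multiplicity of $c$. With $\sigma$ uniform on $\{\pm1\}^{q\times d}$, define a polynomial in $\zeta=(\zeta_c)_{c\in\mathcal C}$ by
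\begin{equation}\label{eq:Q}
 Q(\zeta)=\E_\sigma\Bigl[\Phi(\sigma)\prod_j\Bigl(1+\sum_{c\in\mathcal C}\zeta_c\prod_{s\in c}\sigma_{sj}\Bigr)\Bigr].
\end{equation}
The sum in \eqref{eq:type} is the coefficient of $\prod_c\zeta_c^{\mu_c}$ in $Q$. We verify the two hypotheses of Lemma~\ref{lmm:coeff}.

First let $\zeta$ be complex with $\norm\zeta_1\leq1$. By \eqref{eq:waves},
\[
 Q(\zeta)=\int\prod_j\Bigl(\prod_s\cos\varphi_{sj}+\sum_{c\in\mathcal C}\zeta_c\prod_{s\in c}\iu\sin\varphi_{sj}\prod_{s\notin c}\cos\varphi_{sj}\Bigr)d\nu(z).
\]
For each $j$, take the $c$ for which the product multiplying $\zeta_c$ has the largest modulus, and take two distinct $s,s'\in c$. The $j$th factor has modulus at most $|\cos\varphi_{sj}\cos\varphi_{s'j}|+|\sin\varphi_{sj}\sin\varphi_{s'j}|\leq1$. Hence $|Q(\zeta)|\leq d^{2p}=2^D$, where $D=2p\log_2d$. Note that $8p\leq D\leq3p^2$.

Now let $\zeta$ be real with $\norm\zeta_1\leq1$. Then the product over $j$ in \eqref{eq:Q} is a probability density. Identify $\{\pm1\}$ with $\F_2$, and let $U$ be the span of $\mathcal C$, so that $\dim U=r$. The density does not change when an element of $U^\perp$ is added to any column of $\sigma$. So $Q(\zeta)$ is an average of quantities $\E_{\sigma'}\Phi(\sigma^0+\sigma')$, where $\sigma^0$ is fixed and the columns of $\sigma'$ are independent and uniform in $U^\perp$.

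An element of $U^\perp$ is a linear functional on $\Lambda=\F_2^q/U$. Thus row $s$ of $\sigma'$ is $L(e_s+U)$ for a uniformly random linear map $L:\Lambda\to\F_2^d$. Apply Lemma~\ref{lmm:mbl} with $\ell_t=e_{s(t)}+U$ and $f_t=f(\sigma^0_{s(t)}+\cdot\,)$. The $\ell_t$ span $\Lambda$, which has dimension $q-r$. Therefore
\[
 |Q(\zeta)|\leq nM^{q-r}b^{p-q+r}\leq A:=nM^pb^{p-q+r}.
\]
If the type is empty, this is already \eqref{eq:type}. Otherwise Lemma~\ref{lmm:coeff} bounds the coefficient by $2A(16p\cdot9p^4)^{8p}$, which proves \eqref{eq:type}.

Finally, multiply \eqref{eq:type} by the bound $|w(J)|\leq(6p)^pb^{-r}$ of Lemma~\ref{lmm:weights}(b). The powers $b^r$ and $b^{-r}$ cancel. Summing over types, the terms of $\Psi$ with $|J|\leq16p$ contribute at most $n\,p^{O(p)}b^{p-q}$ on $\mathcal G$. Together with the high degrees, this proves \eqref{eq:goal}, and hence Lemma~\ref{lmm:block}. \qed

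\section{Lower bound: Proof of Proposition~\ref{prop:lb}}
Place $n=\lfloor1/\lambda\rfloor$ points on a line and let their spacing grow. Then $K$ tends to $I/n\succeq\lambda I$. Since $2(1-\varepsilon)>1$, the matrix $(1-\varepsilon)(K+\lambda I)-\lambda I$ is positive definite once the spacing is large enough. By \eqref{eq:spectral}, $\widehat K$ is then positive definite too, so it has rank $n$. \qed

\section{Kernel ridge regression}
We prove Theorem~\ref{thm:krr} by combining Theorem~\ref{thm:main} with the leave-one-out analysis of ridge regression \cite{Zha03,MR22}.

\paragraph{Construction.}
Choose $b$ and $T$ as described after Theorem~\ref{thm:main}, for $n+1$ points, regularization $\lambda n/(n+1)$, $\varepsilon=\frac12$ and $\delta=\lambda/2$. This gives the stated number of features and evaluation time.

Let $x_{n+1}$ be the test point and $F_i=F(x_i)$, so that $\norm{F_i}_2=1$. Let $\Gamma=(\kk(x_i,x_j))$ and $\widehat\Gamma=(F_i^TF_j)$ be the unnormalized matrices on all $n+1$ points. The map $F$ is independent of the points. So with probability at least $1-\lambda/2$,
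\begin{equation}\label{eq:krr}
 \widehat\Gamma+\lambda nI\succeq\tfrac12(\Gamma+\lambda nI).
\end{equation}
Put $A=\sum_{i\leq n}F_iF_i^T+\lambda nI$ and $h=F_{n+1}^TA^{-1}F_{n+1}\leq1/(\lambda n)\leq1$. Then
\[
 \widehat f(x_{n+1})=\sum_{i\leq n}y_i\,F_{n+1}^TA^{-1}F_i .
\]
Given $F$ and $x_1,\ldots,x_{n+1}$, the mean squared error is the variance plus the squared bias.

\paragraph{Variance.}
The variance is at most $\sigma_0^2\sum_{i\leq n}(F_{n+1}^TA^{-1}F_i)^2\leq\sigma_0^2h$. By the Sherman-Morrison formula, the last diagonal entry of $\widehat\Gamma(\widehat\Gamma+\lambda nI)^{-1}$ is $h/(1+h)\geq h/2$. The points are exchangeable, so
\[
 \E h\leq\frac2{n+1}\E\tr\widehat\Gamma(\widehat\Gamma+\lambda nI)^{-1}
 \leq\frac2{n+1}\E\tr\Gamma(\Gamma+\lambda nI)^{-1}
 \leq\frac2{n+1}\,\mathcal N\Bigl(\frac{\lambda n}{n+1}\Bigr)\leq\frac{2\mathcal N(\lambda)}n .
\]
The middle two steps are Jensen's inequality for the concave function $Z\mapsto\tr Z(Z+\lambda nI)^{-1}$. The first uses $\E_F\widehat\Gamma=\Gamma$. The second uses that $\Gamma$ has the same nonzero eigenvalues as $\sum_i\kk(x_i,\cdot)\otimes\kk(x_i,\cdot)$, whose mean is $(n+1)\Sigma$.

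\paragraph{Bias.}
Let $v=(f_*(x_i))_{i\leq n+1}$. Ridge regression with penalty $\lambda n$ on all $n+1$ noiseless labels leaves the residual vector $r=\lambda n(\widehat\Gamma+\lambda nI)^{-1}v$. By Sherman-Morrison, leaving out the last point multiplies its residual by $1+h$. So the squared bias is $(1+h)^2r_{n+1}^2$. By exchangeability, its mean is at most $4\E\norm r_2^2/(n+1)$.

The reproducing property gives $vv^T\preceq\norm{f_*}_{\mathcal H}^2\Gamma$. When \eqref{eq:krr} holds, it follows that
\[
 \norm r_2^2\leq\lambda n\,v^T(\widehat\Gamma+\lambda nI)^{-1}v\leq2\lambda n\,v^T(\Gamma+\lambda nI)^{-1}v\leq2\lambda n\norm{f_*}_{\mathcal H}^2 .
\]
In all cases $\norm r_2^2\leq\norm v_2^2\leq(n+1)\norm{f_*}_{\mathcal H}^2$. Hence the mean squared bias is at most $4(2\lambda+\lambda/2)\norm{f_*}_{\mathcal H}^2=10\lambda\norm{f_*}_{\mathcal H}^2$. Adding the variance proves Theorem~\ref{thm:krr}. \qed

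\section*{AI use statement}
This paper, including its proofs, was produced by an AI model. It has not been checked by a human.

\appendix
\section{The matrix Brascamp-Lieb inequality}\label{app:bl}
For scalar functions, Lemma~\ref{lmm:mbl} is an endpoint case of the discrete Brascamp-Lieb inequalities; see \cite{BCCT10}. One picks a basis among the $\ell_t$, bounds the other factors by $b$, and uses independence. For matrices, a factor in the middle of a product cannot be removed in this way. We instead split each factor into two square roots and use two bases, chosen greedily from the left and from the right. Tracking the intersection of past and future spans is the idea behind minimal trellises of linear codes \cite{For88}. A related trace inequality for pairings is due to Buchholz \cite{Buc01}.

\begin{proof}[Proof of Lemma~\ref{lmm:mbl}]
For a subspace $U\subseteq\Lambda$, let $\E_U$ be the conditional expectation given the restriction $L|_U$. The characters of the group of linear maps $\Lambda\to\F_2^d$ are indexed by $\Lambda^d$, and $\E_U$ keeps exactly those indexed by $U^d$. Hence $\E_U\E_{U'}=\E_{U\cap U'}$. Also, if $\ell\notin U$, then $L\ell$ is uniform and independent of $L|_U$.

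Let $U_t=\mathrm{span}(\ell_1,\ldots,\ell_t)$ and $U_t'=\mathrm{span}(\ell_{t+1},\ldots,\ell_p)$, and write $A_t=f_t(L\ell_t)$. Define
\[
 \alpha_t=\begin{cases}M&\text{if }\ell_t\notin U_{t-1},\\ b&\text{otherwise,}\end{cases}
 \qquad
 \beta_t=\begin{cases}M&\text{if }\ell_t\notin U_t',\\ b&\text{otherwise.}\end{cases}
\]
Each of the conditions $\ell_t\notin U_{t-1}$ and $\ell_t\notin U_t'$ holds for exactly $k$ values of $t$. So $\prod_t\alpha_t=\prod_t\beta_t=M^kb^{p-k}$.

Fix a unit vector $v$, and let $v_t=\E_{U_t}[A_{t+1}\cdots A_pv]$ for $0\leq t\leq p$. Then $v_p=v$ and $v_0=\E[A_1\cdots A_p]v$. The product inside the conditional expectation depends only on $L|_{U_t'}$, so $v_t$ depends only on $L|_{U_t\cap U_t'}$. Since $A_t$ is determined by $L|_{U_t}$, the tower property gives $v_{t-1}=\E_{U_{t-1}}[A_tv_t]$. As $A_t$ is PSD, Cauchy-Schwarz yields
\[
 \E\norm{v_{t-1}}_2^2=\E[v_{t-1}^TA_tv_t]\leq\bigl(\E[v_{t-1}^TA_tv_{t-1}]\bigr)^{1/2}\bigl(\E[v_t^TA_tv_t]\bigr)^{1/2}.
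\]
If $\ell_t\notin U_{t-1}$, then $A_t$ is independent of $v_{t-1}$ and $\norm{\E A_t}\leq M$. Otherwise we use $\norm{A_t}\leq b$. In both cases $\E[v_{t-1}^TA_tv_{t-1}]\leq\alpha_t\E\norm{v_{t-1}}_2^2$. Since $v_t$ depends only on $L|_{U_t'}$, the same argument gives $\E[v_t^TA_tv_t]\leq\beta_t\E\norm{v_t}_2^2$. Therefore
\[
 \E\norm{v_{t-1}}_2^2\leq\alpha_t\beta_t\,\E\norm{v_t}_2^2 .
\]
Iterating over $t=1,\ldots,p$ gives $\norm{v_0}_2\leq M^kb^{p-k}$.
\end{proof}

\end{document}
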